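# An Optimal Student for Apprenticeship Learning in Predictable Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a student that needs no more teacher demonstrations than its best competitor, in any domain whose dynamics can be learned with a bounded number of prediction mistakes. Given K student–teacher pairs, it uses on each instance, with high probability, at most as many demonstrations as the best pair is guaranteed to use there. This count incurs no multiplicative or additive loss. The price is an arbitrarily small loss in accuracy and confidence, and polynomially many suboptimal episodes. Competing students may send any messages. Their teachers may intervene by any rule based on the transcript, their own value, and whether the student fell short. We allow randomized policies and assume that a demonstration follows the student's attempt and reports the teacher's value. Our student sends one number per episode, or nothing if the teacher can tell when it falls short. It follows that, for each polynomial resource bound, one polynomial-time student that is told nothing about the dynamics matches every pair within that bound on sufficiently large, efficiently predictable instances. Lower bounds show that the predictor, the dependence on K, and the restriction on the teacher's rule cannot be dropped.

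## 1 Introduction

Demonstrations are the expensive part of apprenticeship learning. An agent can often practice cheaply, but every trace takes a person's time. Walsh, Hewlett and Morrison [1] turned this asymmetry into a criterion, the *Teacher Interaction* (TI) bound, which counts traces and asks only that suboptimal practice be polynomial. Their agent is built on a model learner that may admit ignorance or make mistakes [3, 4]. It reports its expected utility so that the teacher can leave over-confidence to correct itself. The aim was a system that calls on its teacher only for what it could not efficiently learn alone.

Their theorem is an upper bound for one agent, and it leaves that aim open. A designer must decide which parts of the domain to explore. Another decision, another algorithm, or another rule for intervening might need far fewer traces. Later work has bounded the necessary help for particular families of problems [5, 6, 7]. As far as we know, no earlier student is guaranteed to be as frugal as arbitrary competitors.

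We show that such a student exists whenever the dynamics have a mistake bound predictor, which is the assumption that apprenticeship learning already makes in [2]. The argument has two parts. First, we show that any student–teacher pair whose teacher uses a *local* rule (Section 2.2) yields a much weaker object called a *searcher*. A searcher may retry a start state many times and needs only one good attempt. Second, we convert any list of searchers into a student that gets just one attempt per episode, from adversarial start states. With high probability, it receives a trace only where every searcher would almost certainly have failed. Neither conversion adds a trace.

For predictable domains and local rules, this settles several questions raised by [1], up to small losses in accuracy and confidence. Communicating expected utility is as good as any other message. No message is needed if the teacher can recognize a suboptimal policy. Observing the student for many episodes from one start state saves no traces. Finally, the designer need not choose among polynomially many candidate algorithms, since all of them can be run for the trace cost of the best.

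## 2 Background

We first fix the notion of a predictable domain, and then a protocol general enough to compare different rules for intervening.

### 2.1 MDPs and Mistake Bound Predictors

An *environment* M gives a distribution M(·|s,a) over outcomes (a reward and a next state) for each state s and action a. All of these sets are finite but may be very large. An episode lasts H steps. Its *return* is a known function of the trajectory with values in [0,1], such as the normalized discounted reward.

Policies may be randomized and history dependent. An agent that runs a policy sees its coin tosses, and we count them as part of that trajectory. We write V(s,π) for the expected return of π from s. An *instance* is an environment together with an arbitrary teacher policy π_T, and V_T(s) = V(s,π_T).

**Definition 1.** *A* predictor *keeps a model M̂ from which outcomes can be sampled. It receives inputs (s,a) one at a time, each followed by an outcome drawn from M(·|s,a), and updates its model. It makes a* mistake *if, before the update, M̂(·|s,a) is more than η from M(·|s,a) in total variation. It is* (η,B,β)-valid *on M if it makes at most B mistakes with probability at least 1−β, however the inputs are chosen. The inputs may depend on M and on the predictor's models.*

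This is the mistake bound predictor of [2], with error measured on the outcome distribution. It need not know when it is wrong.

We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches 1/β with probability at most β. The next fact is standard (compare [18]).

**Lemma 1.** *For a finite set 𝓜 of environments, the posterior mixture under the uniform prior is (η,B,β)-valid on each member, with B = (ln|𝓜| + 2 ln(1/β))/η².*

*Proof.* Let p_i and p̂_i be the true and predicted distributions at input i, and let y_i be the outcome. Put A_i = Σ_y √(p_i(y)p̂_i(y)). The products of the terms √(p̂_i(y_i)/p_i(y_i))/A_i form a martingale, and ∏ p̂_i(y_i)/p_i(y_i) ≥ 1/|𝓜|. So with probability 1−β we have ∏A_i ≥ β|𝓜|^(−1/2) at all times. Since A_i ≤ exp(−TV(p_i,p̂_i)²/2), the squared errors sum to at most ln|𝓜| + 2 ln(1/β). □

### 2.2 Apprenticeship Learning with Gated Traces

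Episode t has three stages.

1. An adversary, who knows the instance and the past, picks a start state s_t.
2. The student chooses a policy, runs it once, and may send a message. The value of this policy is V_A(t).
3. A rule called the *gate* decides whether the student receives a *trace*. A trace is a fresh trajectory of π_T from s_t, together with the number V_T(s_t).

Episode t is *ε-bad* if V_A(t) < V_T(s_t) − ε. A *pair* consists of a student and a gate.

**Definition 2.** *A pair has* guarantee (D,N,δ) at accuracy ε *on an instance if, against every adversary and with probability at least 1−δ, its whole infinite run contains at most D traces and at most N ε-bad episodes.*

For polynomial N, this makes D a TI bound.

A gate is *local* if it is a randomized program with the following inputs: the start states, messages, trajectories and traces so far, and for each episode the number V_T(s_t) and a bit saying whether that episode was ε-bad. An *unrestricted* gate may also depend on the instance in any way.

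Local gates include stepping in after every bad episode, comparing V_T with an announced utility, watching the student's returns, and answering requests for help. The message may be the student's entire internal model.

Two conventions deserve notice.

- The student moves first, as in [2] and in Sections 2.2 and 5 of [1]. The pseudocode in [1] lists the trace first. Our comparison does not cover competitors that act on a trace within the same episode.
- Attaching V_T(s_t) to a trace is our addition. We use it only to compete with pairs that themselves read V_T.

## 3 Teaching by Demonstration with Repeated Attempts

We now introduce a criterion that is much easier to meet than Definition 2. It resembles the observation phases of [1], but a single good attempt counts as success, and the learner need not recognize it.

**Definition 3.** *A* searcher with m attempts *is a randomized program that goes through* lessons. *In lesson i it is given a start state x_i and adaptively chooses m policies, observing one trajectory of each from x_i. It then receives a trace τ_i from x_i. It* passes *the lesson if one of these policies has value at least V_T(x_i) − ε.*

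*The searcher has* depth (D,δ) *on an instance if the probability that D+1 lessons take place and the first D+1 are all failed is at most δ. This must hold for every randomized rule that, knowing the instance and the earlier start states and traces, either picks the next start state or stops.*

**Theorem 1.** *Suppose a pair with a local gate has guarantee (D, m−1, δ) at accuracy ε on an instance. Then a searcher with m attempts, built from the pair's two programs alone, has depth (D,δ) on that instance.*

*Proof.* The searcher keeps a saved state of both programs. In lesson i it runs the student for m episodes from x_i without traces, storing the student's state after each episode.

When τ_i arrives, the searcher learns V_T(x_i). It runs the gate on these episodes in order, telling it that each was ε-bad. Let r_i be the first episode after which the gate fires, or m if it never fires. The searcher restores both programs to the end of episode r_i, delivers τ_i, and saves their states.

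Fix a rule for choosing lessons, and define an adversary for the pair as follows. It repeats x_i until the gate fires or m episodes have passed. If the gate fires, it applies the rule to the resulting trace to obtain x_{i+1}. If the gate does not fire, or the rule stops, it continues arbitrarily.

Couple the pair's run to the searcher's by using the same traces and the same randomness in the retained episodes. This is possible for three reasons: the gate affects the student only through traces, τ_i is independent of the attempts given x_i, and discarded episodes affect nothing later. While lessons are failed, the bits given to the gate are correct. The two runs therefore agree until there is a lesson in which the gate never fires.

Suppose the first D+1 lessons are failed. Either the gate fires in all of them, and the pair receives D+1 traces, or there is a first lesson in which it does not, and the pair has m bad episodes. Both cases violate the guarantee. □

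For an unrestricted gate, the same proof applies to the *ideal searcher* that consults the gate to find r_i. A student cannot run this searcher, because it depends on the instance. It can run the *guessing searcher*, which draws each r_i uniformly from {1,…,m}.

### 3.1 The Zone of Tractable Exploration

The zone of tractable exploration was described informally in [1]. Searchers let us define it relative to any collection of methods. Fix searchers F_1,…,F_K with m attempts each, and a probability κ ∈ (0,1). A *record* is a list (x_1,τ_1,…,x_k,τ_k) of start states and traces.

**Definition 4.** *Given a record and a state s, run F_j in the true environment through the k recorded lessons, supplying the recorded traces. Then run one more lesson from s. Let X_j be the largest value among the policies of this last lesson. The* tractable value *W is the largest v such that Pr[X_j ≥ v] ≥ κ for some j. The state s lies in the* zone of tractable exploration *if W ≥ V_T(s) − ε.*

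Outside the zone, every searcher passes with probability less than κ, even after seeing all the traces so far. We write W_t for the tractable value of s_t under the record of traces given before episode t.

### 3.2 Mixing Rehearsal and Exploration

Our student cannot retry a start state, so it runs the searchers inside learned models. It is given predictors L_1,…,L_K, only one of which needs to be valid. Whenever it receives a trace, it stores the models that the predictors held at the start of that episode.

A *rehearsal* of F_j with L_l runs F_j from scratch through the recorded lessons and then through a lesson from s_t. Attempts in a recorded lesson are simulated in the model of L_l stored with that lesson. Attempts in the last lesson are simulated in its current model.

Define a distribution ρ_{t,l} over policies as follows. Draw j ∈ {1,…,K} and r ∈ {1,…,m} uniformly, rehearse F_j with L_l, and output the r-th policy of the last lesson.

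The algorithm takes a trace budget D, a mistake budget B, a slack λ ∈ (0,1/10], and a confidence δ ∈ (0,1). Its constants are

$$\beta=\frac{\delta}{7},\qquad \eta=\frac{\kappa\lambda}{8(D+1)KmH},\qquad \theta=\frac{\lambda\eta}{K},\qquad Q=\Big\lceil \frac{2(B+\ln(1/\beta))}{\theta}\Big\rceil,$$

$$c=\frac{\ln(2K/\beta)}{4\lambda},\qquad C=2Q+c,\qquad Q_1=Q+K\Big\lceil \frac{4C}{\lambda}+1\Big\rceil,\qquad p=\frac{\beta}{Q_1},$$

$$Q_2=\Big\lceil \frac{2(D+\ln(1/\beta))}{p}\Big\rceil,\qquad n_t=\Big\lceil \frac{2Km}{\kappa}\ln\frac{2t^2}{\beta}\Big\rceil,\qquad n'_t=\Big\lceil \frac{\ln(4t^2K^2n_t/\beta)}{2\lambda^2}\Big\rceil .$$

**Algorithm 1** Rehearsal-Agent

1. Start with an empty record, all predictors active, and all ledgers Z[l,l′] = 0.
2. **For** each episode t, observe s_t and perform lines 3–9.
3. For each l, draw n_t policies from ρ_{t,l}. Let Π_t list all of them.
4. For each l and each π ∈ Π_t, let v_l(π) be the mean return of n′_t runs of π from s_t in the current model of L_l.
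5. Choose an active l_t and a policy π_t ∈ Π_t that maximize v_l(π). Let U_t be the maximum.
6. Run this randomized policy: with probability 1−λ follow π_t, and otherwise follow a fresh draw from ρ_{t,l} for a uniform l. Let R_t be the return.
7. For each l with v_l(π_t) < U_t − 8λ, add U_t − 4λ − R_t to Z[l_t,l]. If some Z[l_t,l] exceeds C, deactivate l_t unless it is the only active predictor.
8. Send U_t. If a trace arrives, append it and s_t to the record, and store the K current models.
9. Give one uniformly random transition of the trajectory from line 6 to every predictor.

The algorithm needs no planner and no learner that admits ignorance. Line 6 tests the models on the policies that rehearsals ask about. Line 7 removes predictors that keep promising too much.

## 4 Teaching by Demonstration with Occasional Checks

We pair Algorithm 1 with either of two local gates. Under both, each episode is *checked* independently with probability p. A trace is given exactly when the episode is both checked and *armed*.

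- The **value gate** is armed when V_T(s_t) > U_t + ε + 2λ.
- The **silent gate** ignores messages and is armed when episode t is (ε+13λ)-bad.

The value gate is the threshold rule of [1]. The student can implement it by shifting its announcement, and by announcing a value of 1 in unchecked episodes. The silent gate uses the information available to the teacher in Example 1 of [1].

The following example shows how far the earlier agent can be from optimal, and why line 6 is randomized.

**Example 1.** Let H = 1 and ε < 1/2. A start state is a pair (i,x), where i is one of d locks and x is an n-bit string. Leaving pays 1/2. Pulling pays 1 if x is the combination of lock i, and 0 otherwise. The teacher is optimal.

Suppose a student, its policies, and its local gate are all deterministic, as in the agent of [1] with deterministic model learners. Suppose also that the pair has guarantee (D,N,δ) on all these instances, with δ < 1 and N+D+1 < 2ⁿ. We claim that D ≥ d.

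Treat the locks in order. For lock i, consider showing N+D+1 different strings, each N+1 times in a row, while the combination is yet another string. Every pull is bad, so some block contains neither a pull nor a trace. Make that block's string the combination instead, and move to the next lock when the block ends. Nothing changes before the block. Within it, the student leaves until it receives a trace. Leaving is now bad, so a trace must be given. This proves the claim.

In contrast, the searcher that tries both actions has depth (0,0). The predictor that expects a pull to fail until it has seen it succeed makes at most d mistakes. By Theorem 3 below, Algorithm 1 needs no traces, and its number of bad episodes is polynomial in d.

### 4.1 Theoretical Properties

The idea of the proof is that the student's own experience exposes model errors at a much higher rate than the teacher checks. With high probability, no check ever lands on an episode where the model could mislead. At each check, a rehearsal is then as informative as real practice.

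Call an episode *early* if at most D traces were given before it. Put N* = Q_1 + Q_2. Writing Λ = ln(7/δ), we have

$$N^*=O\!\left(\frac{K^3mH\,(D+1)(D+\Lambda)(B+\Lambda)}{\kappa\,\lambda^3\,\delta}\right).$$

**Theorem 2.** *Suppose at least one of the predictors is (η,B,β)-valid on the environment. Under either gate and against any adversary, the following hold with probability at least 1−δ.*

*(i) Every trace in an early episode is given outside the zone of tractable exploration, so that W_t < V_T(s_t) − ε.*

*(ii) All but at most N\* early episodes satisfy V_A(t) ≥ max{W_t, V_T(s_t) − ε} − 13λ.*

*Proof.* Let L_∗ be a valid predictor, and let 𝓕_t be the history through line 5 of episode t. We exclude seven failure events, each of probability at most β.

We use the following counting fact twice. Suppose some episodes are marked, each before a trial that then succeeds with conditional probability at least a. If n ≥ 2(b + ln(1/β))/a, then

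$$\Pr[\text{at least } n \text{ episodes are marked, and the first } n \text{ contain at most } b \text{ successes}]\le\beta. \tag{1}$$

Indeed, 1 − (1−1/e)a ≤ e^(−a/2), so exp(a·marks/2 − successes) is a supermartingale. Ville's inequality gives (1).

**Step 1: the valid model is usually accurate where it is used.** Let M̂_t be the model of L_∗ at the start of episode t. For a policy π started at s_t, define two quantities:

- d_t(π) is the total variation distance between its trajectory distributions in M and in M̂_t.
- q_t(π) is the probability that a uniformly random step of its true trajectory is an input where M̂_t has error above η.

Coupling the two trajectories until their first difference gives d_t(π) ≤ H(η + q_t(π)).

Given 𝓕_t, the probability that L_∗ makes a mistake in line 9 is at least

$$(1-\lambda)\,q_t(\pi_t)+\frac{\lambda}{K}\,\mathbb E_{\pi\sim\rho_{t,*}}\,q_t(\pi).$$

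Call episode t *clean* if this mistake probability is at most θ. In a clean episode, both q_t(π_t) and the expectation above are at most η. Hence

$$d_t(\pi_t)\le 2H\eta\le\lambda,\qquad \mathbb E_{\pi\sim\rho_{t,*}}\,d_t(\pi)\le 2H\eta. \tag{2}$$

Line 9 is a legal way to choose the predictor's inputs. We exclude the event that L_∗ makes more than B mistakes. We also exclude the event in (1), applied to unclean episodes with a = θ and b = B. There are then fewer than Q unclean episodes.

**Step 2: estimates are accurate.** Episode t makes K²n_t estimates. By Hoeffding's inequality, one of them differs from its model value by more than λ with probability at most β/(2t²). We exclude the event that this ever happens.

Line 6 gives |V_A(t) − V(s_t,π_t)| ≤ λ. Together with (2), this shows that every clean episode satisfies

$$|v_*(\pi_t)-V_A(t)|\le 3\lambda. \tag{3}$$

**Step 3: over-confidence is rare.** Whether a ledger receives an entry in episode t is determined by 𝓕_t. The conditional mean of that entry is U_t − 4λ − V_A(t).

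For a given ledger, let S_n be the sum of V_A(t) − R_t over its first n entries. By Hoeffding's lemma, exp(±4λS_n − 2λ²n) are supermartingales. We exclude one event of total probability at most β, outside which the following hold for all l and n:

- S_n ≤ λn/2 + c in the ledger Z[∗,l].
- S_n ≥ −λn/2 − c in the ledger Z[l,∗].

Consider Z[∗,l]. Its entries have U_t = v_∗(π_t). By (3), their means are at most −λ in clean episodes. In other episodes they are at most 1 ≤ 2−λ. After n entries,

$$Z[*,l]\le-\lambda n+2Q+\lambda n/2+c\le C.$$

So L_∗ is never deactivated.

Now consider Z[l,∗] with l ≠ ∗. Its entries have U_t > v_∗(π_t) + 8λ. By (3), their means exceed λ in clean episodes. In other episodes they are at least −1−4λ ≥ λ−2. After n entries,

$$Z[l,*]\ge\lambda n-2Q-\lambda n/2-c=\lambda n/2-C.$$

Predictor l is therefore inactive once n > 4C/λ. It follows that at most K⌈4C/λ+1⌉ episodes have v_∗(π_t) < U_t − 8λ.

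Call an episode *regular* if it is clean and v_∗(π_t) ≥ U_t − 8λ. At most Q_1 episodes are irregular. By (3), every regular episode satisfies

$$V_A(t)\ge U_t-11\lambda. \tag{4}$$

**Step 4: only regular episodes are checked.** Regularity is determined by 𝓕_t, and the check is an independent coin toss. So one of the first Q_1 irregular episodes is checked with probability at most pQ_1 = β. We exclude this event. Every trace is then given in a regular episode, and hence in a clean one.

**Step 5: rehearsal finds the tractable value.** Let G_t be the set of policies whose value from s_t in M̂_t is at least W_t − λ. This set is determined before line 3. If ρ_{t,∗}(G_t) ≥ κ/(2Km), then Π_t misses G_t with probability at most β/(2t²). We exclude the event that such a miss ever occurs.

Let t be early and clean. Let t_1 < … < t_k be the earlier episodes with traces, so that k ≤ D, and put t_{k+1} = t. By Step 4, all of these episodes are clean.

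Choose a searcher F_j that attains W_t. Let π_{i,r} be its r-th policy in lesson i of a fresh rehearsal with L_∗. The first i lessons of this rehearsal use the same traces and models as a rehearsal in episode t_i. So π_{i,r} has the same distribution as it had in that episode. By the definition of ρ and by (2),

$$\sum_{r=1}^m\mathbb E\,d_{t_i}(\pi_{i,r})\;\le\;Km\;\mathbb E_{\pi\sim\rho_{t_i,*}}d_{t_i}(\pi)\;\le\;2KmH\eta. \tag{5}$$

Couple the rehearsal with the true run of Definition 4. Use the same coins for the searcher, and a maximal coupling of the trajectories at each attempt. The first difference occurs at attempt r of lesson i with probability at most E d_{t_i}(π_{i,r}). Summing (5) over lessons, the runs differ with probability at most 2(D+1)KmHη ≤ κ/4.

By Markov's inequality and (5), some policy in the rehearsal's last lesson has d_t > λ with probability at most 2KmHη/λ ≤ κ/4.

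The last lesson of the true run contains a policy of value at least W_t with probability at least κ. So the last lesson of the rehearsal contains a member of G_t with probability at least κ/2. This gives ρ_{t,∗}(G_t) ≥ κ/(2Km), and hence Π_t meets G_t. Since L_∗ is active and its estimates are accurate, every early clean episode satisfies

$$U_t\ge W_t-2\lambda. \tag{6}$$

**Step 6: conclusion.** Suppose a trace is given in an early episode. That episode is regular and armed. Under the value gate,

$$V_T(s_t)-\varepsilon>U_t+2\lambda\ge W_t.$$

Under the silent gate, (4) and (6) give

$$V_T(s_t)-\varepsilon>V_A(t)+13\lambda\ge U_t+2\lambda\ge W_t.$$

This proves (i).

Each armed episode produces a trace with probability p. We exclude the event in (1), applied to armed episodes with a = p and b = D. At most Q_2 early episodes are then armed. So all but Q_1 + Q_2 early episodes are regular and unarmed.

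In such an episode, (4) and (6) give V_A(t) ≥ W_t − 13λ. We also have V_A(t) ≥ V_T(s_t) − ε − 13λ. This is immediate for the silent gate, and follows from (4) for the value gate. This proves (ii). The excluded events have total probability at most 7β = δ. □

Part (i) is a precise form of the goal stated in [1]. Part (ii) also guarantees improvement over the teacher wherever a searcher can achieve it, an effect seen in the Wumpus experiment of [1]. We now turn the statement about individual traces into a comparison of totals.

**Theorem 3.** *Make the assumption of Theorem 2, and let D_0 ≤ D. The following hold on each instance and under either gate.*

*(a) Suppose some F_j has depth (D_0,δ_0). Then Algorithm 1 has guarantee*

$$\big(D_0,\;N^*,\;\delta_0+\delta+(D+1)\kappa\big)$$

*at accuracy ε+13λ. In particular, this holds if F_j is built from a pair with a local gate and guarantee (D_0, m−1, δ_0) at accuracy ε.*

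*(b) Suppose some F_j is the guessing searcher of a student that has guarantee (D_0, m−1, δ_0) at accuracy ε with an unrestricted gate. Then the same conclusion holds with failure probability δ_0 + δ + (D+1)m^Dκ.*

*Proof.* Let (x_1,τ_1,x_2,τ_2,…) be the record produced by Algorithm 1. Each τ_i is a fresh trace from x_i. So this sequence can be generated by a rule allowed in Definition 3: draw x_{i+1} from its conditional distribution given the record so far, and stop if there is no further trace.

Let E be the event that there are at least D_0+1 traces and that each of the first D_0+1 is given outside the current zone. This event is determined by the record.

For (a), run F_j on the record in the true environment, with independent randomness. Given a record in E, each of the first D_0+1 lessons is passed with probability less than κ. The depth of F_j bounds the probability that they all take place and are failed. Therefore

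$$\Pr[E]\le\delta_0+(D+1)\kappa.$$

Suppose E does not occur and the conclusions of Theorem 2 hold. If there were D_0+1 traces, the first D_0+1 would all be in early episodes, and part (i) would imply E. So there are at most D_0 traces, and every episode is early. Part (ii) then bounds the number of bad episodes. The last sentence of (a) follows from Theorem 1.

For (b), run the ideal searcher on the record instead. It has depth (D_0,δ_0). Given its run through k ≤ D lessons, independent uniform guesses match r_1,…,r_k with probability m^(−k). When they match, the guessing searcher makes the same attempts in the next lesson. So outside the zone, the ideal searcher passes with probability less than m^Dκ. The rest of the argument is unchanged. □

### 4.2 Consequences

Take κ = δ/(D+1). Theorems 1 and 3(a) then characterize the TI bound for classes with a polynomial mistake bound. Up to the stated losses in accuracy and confidence, the fewest traces that any pair with a local gate can guarantee with polynomial exploration equals the least depth of a searcher with polynomially many attempts. Both of our gates attain it.

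When D is constant, Theorem 3(b) extends this to unrestricted gates. For finite classes, Lemma 1 supplies the predictor.

**Corollary 1.** *Fix a finite set 𝓜 of environments, budgets D and N, and any K pairs with local gates. There is one student with the following property under either of our gates. Consider any instance with its environment in 𝓜 on which one of the pairs has guarantee (D_0,N,δ_0) at accuracy ε, with D_0 ≤ D. On that instance, the student has guarantee (D_0,N′,δ_0+2δ) at accuracy ε+13λ, where N′ is polynomial in K, N, D, H, ln|𝓜|, 1/λ and 1/δ.*

*Proof.* Apply Theorem 3(a) with m = N+1, κ = δ/(D+1), and K copies of the predictor from Lemma 1. □

In particular, a union of polynomially many finite classes needs no more traces than its hardest member. On an instance from an easier member, the student uses the easier count.

The construction also preserves computational efficiency. Say that an instance has *size n* if states, actions and rewards are n-bit strings and H ≤ n. Assume that returns are efficiently computable and that 1/λ and 1/δ are at most n.

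For a polynomial b, call a pair *b-bounded* if it takes time at most b(n+t) in episode t, including the execution of its policy. A predictor receives η and β as parameters. Call it *b-bounded* if, after t inputs, it updates and samples in time b(n+t+1/η+1/β). Call it *b-valid* on an environment if it is (η, b(n+1/η+1/β), β)-valid for all η and β.

**Corollary 2.** *For every polynomial b there is a single student, taking time polynomial in n+t in episode t, with the following property. For every b-bounded predictor and every b-bounded pair with a local gate, there is a threshold n_0 such that, on each instance of size n ≥ n_0 where*

- *the predictor is b-valid, and*
- *the pair has guarantee (D_0,N_0,δ_0) at accuracy ε, with D_0, N_0 ≤ b(n),*

*the student has guarantee (D_0, poly(n), δ_0+2δ) at accuracy ε+13λ, under either of our gates.*

*Proof.* Enumerate predictor programs and pairs of student and gate programs. Enforce the time bounds by clocks, and replace late or malformed outputs by defaults. Run Algorithm 1 with the first K = n predictors and with the searchers built from the first n pairs.

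Take D = b(n), m = b(n)+1, κ = δ/(D+1), and B = b(n+1/η+1/β). There is no circularity, because η does not depend on B. Once n is large enough, the lists contain the given predictor and pair, and Theorem 3(a) applies.

In episode t the student performs polynomially many rehearsals and value estimates. Each rehearsal simulates at most tm episodes of a b-bounded pair, so the total time is polynomial. □

This student is given neither the domain class nor a division of the domain into parts to explore and parts to be taught.

## 5 Limits of Optimal Students

We now show that the main hypotheses are needed.

**The predictor.** Consider all one-step problems with two actions, exactly one of which pays 1 at each start state, and let the teacher be optimal. Trying both actions is a searcher of depth (0,0).

Now choose the paying actions at random and show each start state once. For ε < 1/2, each episode is bad with probability at least 1/2, whatever traces a local gate has given. So the number of bad episodes grows linearly with the number of states, and Theorem 3(a) fails without a predictor.

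**The number of competitors and the teacher's knowledge.** One construction shows that neither the dependence on K nor the factor m^D can be made logarithmic.

There are J start states and one step per episode. The actions are K master keys and K local keys. An instance is specified by (w,c_1,…,c_J) ∈ {1,…,K}^(J+1). At state x, master key w and local key c_x pay 1, and all other actions pay 0. The teacher always uses the local key. Predicting 0 until a key has been seen to work makes at most J+1 mistakes.

**Theorem 4.** *Let ε ≤ 1/2 in this class.*

*(a) There are K pairs with local gates such that, on each instance, one of them has guarantee (0,0,0). Yet any pair with a local gate and guarantee (J−1, N, 1/2) on every instance has N+1 ≥ K/(4J).*

*(b) If K = n^D, a pair with an unrestricted gate has guarantee (D, nD, 0) on every instance.*

*Proof.* For (a), let pair j always use master key j and never receive a trace.

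For the lower bound, Theorem 1 gives a searcher with m = N+1 attempts and depth (J−1, 1/2). Draw the instance uniformly and give lessons at states 1,…,J in order.

Consider the run in which every attempt is answered with reward 0. An action chosen in lesson i of this run is independent of w and c_i, so it is a working key with probability 1/K. This run agrees with the true one until a working key is tried. Hence the true run contains a paying attempt with probability at most Jm/K.

The first passing policy, if there is one, pays with conditional probability at least 1/2. So some lesson is passed with probability at most 2Jm/K. The depth bound requires this probability to be at least 1/2, which gives m ≥ K/(4J).

For (b), write w as digits w_1,…,w_D ∈ {1,…,n}. The gate gives its i-th trace exactly w_i episodes after the previous one, counting the first from the start. After at most nD episodes, the student has decoded w from the timing and uses it forever. □

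Part (a) shows that exploration must grow at least linearly with the number of competitors. Taking J = D+1 in both parts separates local from unrestricted gates exponentially in D. The unrestricted teacher gains this advantage by using the timing of its traces as a code.

## 6 Related Work and Conclusions

The criterion, the value gate, and the observation that over-confidence corrects itself are due to Walsh, Hewlett and Morrison [1], who built on [2, 3, 4]. Minimizing equivalence queries while allowing polynomially many membership queries is an earlier version of the same trade-off [15].

Zhang and Chaudhuri [5] give an exactly optimal deterministic trade-off between mistakes and abstentions for a known, noise-free binary class. Amortila et al. [6] bound expert queries when the expert's value is linear and resets are available. Rajaraman et al. [7] use a verifier to reduce demonstrations on i.i.d. prompts. Joshi et al. [8] and Chakraborty and Ma [9] bound the demonstrations needed when the best of several responses counts, a criterion close to passing a lesson. These results concern particular hypothesis classes or complexity measures. Theorem 3 instead matches the guarantees of arbitrary algorithms, instance by instance, in predictable stochastic sequential domains.

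The closest technique is that of Abernethy et al. [10], who run a fixed-state bandit optimizer inside a KWIK learner and have no teacher. They also show that no-regret prediction of payoffs cannot replace KWIK in their reduction. Our predictors meet a different requirement, on the entire outcome distribution.

Several other ingredients have precedents. Training a model on the policies it induces is used in [13], and the coupling in Step 1 is the simulation lemma [16]. Rare random feedback is the device of label-efficient prediction [14]. Our ledgers adapt the pairwise comparisons of the noisy union algorithm [3] and the auctions of Oesterheld et al. [12]. The enumeration in Corollary 2 is Levin's [11]. Universal search and bandit model selection [17] generally pay a factor depending on the number or index of the competitors. Here that factor appears only in exploration and computation.

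We have shown that in predictable domains, the number of traces needed does not depend on which local rule the teacher uses, once the value gate or the silent gate is available, and that one student attains this number. The result concerns traces rather than practical speed: the exploration bound is a large polynomial, and the student keeps exploring at rate λ forever. We leave open how far that polynomial can be reduced, and what overhead is needed to compete with students that act on a trace within the same episode.
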